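# Testing conductivity loss without ellipticity: rates governed by the arithmetic of the direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent locations are drawn from a periodic scalar conductor, with density equal to its normalized conductivity. For Hölder classes bounded away from zero, Schubr showed that conductivity loss in a direction $e$ has minimax separation $n^{-4s/(4s+d)}$, whatever the direction. We determine what happens when the lower bound is removed. The answer depends on the rank $q$ of the lattice of integer vectors orthogonal to $e$. For $q=0$ the rate is unchanged. For $q\ge1$ and a sufficiently large Hölder radius, the exact order is $n^{-2s/(2s+d+2)}$ when $q\le1+d/2$, and an explicit slower power when $q$ is larger. This holds for every $s>0$. Under the same assumptions, a fixed lower bound $m$ costs a factor of exact order $m^{-d/(4s+d)}$. With no lower bound, one test adapts to a compact range of smoothness without an iterated logarithm.

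## 1 Degenerate conductors and testing results

A conductor loses nothing in a given direction exactly when it is constant along that direction. Schubr [1] tested this hypothesis from spatial samples and found a separation rate free of any arithmetic condition. His comparison of the loss with a Fourier quadratic form requires a positive lower bound on the conductivity. We show that this assumption is what makes the arithmetic irrelevant.

Fix $s>0$, $M>1$ and $B>\|1\|_{C^s}$. For $0\le m<1$ let $\mathcal F_s(m)$ contain the densities on $\mathbb T^d$ with $m\le f\le M$ and $\|f\|_{C^s}\le B$. As in [1], integer $s$ means bounded classical derivatives up to order $s$. We observe $n$ independent points with density $f$. For a fixed $e\ne0$ the loss is

$$D_e(f)=\sup_{\phi\in C^\infty(\mathbb T^d)}\int f\,\big(2\partial_e\phi-|\nabla\phi|^2\big).\tag{1}$$

For a density this equals $|e|^2-e^\top K_fe$, where $K_f$ is the effective tensor. Formula (1) makes sense for all nonnegative $f$ and is homogeneous of degree one. Scaling $\phi$ shows that $D_e(f)=0$ if and only if $\partial_ef=0$. This is attainment of the upper Wiener bound, which is studied for singular media in [2].

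Fix $0<\eta<1/2$. Let $\delta_n(m)$ be the infimum of the $\delta$ for which some randomized test of $D_e(f)=0$ against $D_e(f)\ge\delta$ has both worst errors over $\mathcal F_s(m)$ at most $\eta$. For fixed $m>0$, Theorem 2 of [1] states that $\delta_n(m)\asymp n^{-4s/(4s+d)}$. Define the resonance rank

$$q=\operatorname{rank}\Lambda_e,\qquad \Lambda_e=\{\xi\in\mathbb Z^d:\xi\cdot e=0\}.$$

We say that the *vanishing condition* holds if some density $f_*$ with $\partial_ef_*=0$, $\sup f_*<M$ and $\|f_*\|_{C^s}<B$ is zero on a nonempty open set. For $q\ge1$ it holds once $B$ exceeds a constant depending on $e,s,M$. A restriction of this kind is unavoidable, because a small radius $B$ forces positivity.

**Theorem 1.** *If $q=0$, then $\delta_n(0)\asymp n^{-4s/(4s+d)}$. If $q\ge1$ and the vanishing condition holds, then $\delta_n(0)\asymp r_n(s)=n^{-\gamma(s)}$, where*

$$\gamma(s)=\begin{cases}\dfrac{2s}{2s+d+2},&1\le q\le 1+d/2,\\[2ex]\dfrac{2s(2s+q)}{(s+q)(4s+d+2)},&q>1+d/2.\end{cases}\tag{2}$$

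*In that case $\delta_n(m)\asymp r_n(s)$ also holds uniformly over $0\le m\le c\,r_n(s)^{1+2/s}$, for some $c>0$. The upper bounds do not need the vanishing condition.*

Both exponents in (2) are smaller than $4s/(4s+d)$. For example, when $d=2$ and $s=1$ the rate is $n^{-2/3}$ for irrational slopes and, for large $B$, $n^{-1/3}$ for rational ones. The second line of (2) first occurs at $d=5$.

The proof in [1] gives a separation constant of order $1/m$. The true dependence is as follows.

**Theorem 2.** *Let $q\ge1$ and assume the vanishing condition. There are $c,C>0$ such that, for every fixed $0<m\le1/2$ and all sufficiently large $n$ depending on $m$,*

$$c\,m^{-d/(4s+d)}\le n^{4s/(4s+d)}\,\delta_n(m)\le C\,m^{-d/(4s+d)}.$$

Under these assumptions the rate of [1] therefore fails along every sequence $m_n\to0$, however slow. We do not determine the rate along all such sequences. Unknown smoothness is treated in Theorem 3.

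The closest statistical results for small densities are the local goodness-of-fit rates of Balakrishnan and Wasserman [3] and Chhor and Carpentier [4]. They concern a known null density and norm distances. The first assumes $s\le1$, and the second assumes $|f(x)-f(x')|\le cf(x)+L|x-x'|^s$ when $s>1$. Our null is composite, and we impose no such flatness near zeros. We borrow from these works the use of density-dependent weights. From discrete distribution testing [5, 6] we borrow the ideas of flattening with a pilot sample and of hiding light cells among heavy ones.

## 2 A bound for the loss along closed lines

Assume $q\ge1$ in Sections 2–5 and put $k=d-q$. Constants $c,C$ may depend on $d,e,s,M,B,\eta$.

The lattice $\Lambda_e$ is primitive, so a basis of it extends to a basis of $\mathbb Z^d$. This gives volume-preserving coordinates $x=(y,z)\in\mathbb T^q\times\mathbb T^k$ in which $\partial_e=\sum_i\omega_i\partial_{z_i}$ with rationally independent $\omega_i$. The symbol $\nabla$ keeps its original meaning. By Fourier expansion, the null densities are those that depend only on $y$. Write

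$$\beta(y)=\int f(y,z)\,dz,\qquad a=f-\beta.$$

Fix an integer $\nu\ge s$. On any cube or coordinate arc of side $t\le1$, the functions $\beta$ and $a$ are within $Ct^s$ of polynomials of degree at most $\nu$. Sections 2–4 use smoothness only through this fact.

Suppose that $|a(y,z)-P(y,z)|\le R(y)$ for some functions $P,R$, and let $E\subset\mathbb T^q$ contain the zeros of $\beta$. We claim that

$$D_e(f)\le C\int_E\beta+C\int_{E^c}\frac1\beta\Big(R^2+\beta^{-1/s}\int P^2\,dz\Big)dy.\tag{3}$$

For a coordinate circle $\mathsf c$ in one of the directions $z_i$, put $\lambda(\mathsf c)=\sup_\phi\int_{\mathsf c}f(2\phi'-\phi'^2)$. Since $\sum_i(\partial_{z_i}\phi)^2\le C|\nabla\phi|^2$, the loss is at most a constant times the sum over $i$ of the average of $\lambda$ over circles in direction $z_i$. Always $\lambda(\mathsf c)\le\int_{\mathsf c}f$, and this accounts for the circles above $E$.

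Consider a circle above $y\notin E$. If $\sup_{\mathsf c}|a|\le\beta/2$, then $\int_{\mathsf c}\beta\phi'=0$ gives

$$\lambda(\mathsf c)\le\int_{\mathsf c}\frac{a^2}{f}\le\frac2\beta\int_{\mathsf c}a^2\le\frac4\beta\Big(R^2+\int_{\mathsf c}P^2\Big).$$

Otherwise $\lambda(\mathsf c)\le\beta+\sup_{\mathsf c}|a|\le6\beta^{-1}\sup_{\mathsf c}a^2$. Take an arc of length $t=c\beta^{1/s}\le1$ containing a maximum point of $|a|$. Equivalence of norms on polynomials bounds $\sup_{\mathsf c}|a|$ by $Ct^s$ plus $C$ times the root mean square of $a$ on the arc. For small $c$ the term $Ct^s$ is at most $\beta/4$ and can be absorbed. Hence $\sup_{\mathsf c}a^2\le C(R^2+t^{-1}\int_{\mathsf c}P^2)$. Averaging over circles and using $\beta\le M$ proves (3).

The factor $\beta^{-1/s}$ is the reciprocal thickness of the thinnest insulating wall that fits at conductivity level $\beta$.

## 3 A pilot weight for vanishing marginals

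The test will divide by an estimate $g$ of $\beta$. For large $s$ the ratio of two values of $\beta$ within a small cube can be very large, so we construct a weight that varies inside each cube. The method is estimation on a Hellinger net, in the manner of Le Cam and Birgé [7, 8], with each net point replaced by an envelope.

Write $H(F,F')=\|\sqrt F-\sqrt{F'}\|_2$, and let $\mathsf P_F$ be the law of a Poisson process with intensity $F$. We use the standard identities

$$\int\sqrt{d\mathsf P_F\,d\mathsf P_{F'}}=e^{-H^2(F,F')/2},\qquad\int\frac{d\mathsf P_F\,d\mathsf P_{F'}}{d\mathsf P_v}=\exp\int\frac{(F-v)(F'-v)}{v},\tag{4}$$

the second for $F,F'$ bounded by a multiple of $v$, with $0/0=0$.

Let $\mathcal P$ be the polynomials of degree at most $\nu$ on a cube in $\mathbb R^q$, and let $N=\dim\mathcal P$. For a function $p$ bounded between positive constants put $\Phi_p(u)=\int u^2/(p+|u|)$. This functional is even and convex. Comparing denominators with $\max(p,p')$ gives, for $p'\ge0$,

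$$\tfrac12H^2(p,p')\le\Phi_p(p'-p)\le4H^2(p,p').\tag{5}$$

Given $b>0$, choose an Auerbach basis of the convex body $\{u\in\mathcal P:\Phi_p(u)\le b\}$, that is, elements $u_1,\dots,u_N$ with maximal absolute determinant. By Cramer's rule each element of the body is $\sum c_lu_l$ with $|c_l|\le1$. Call $U=\sum|u_l|$ the envelope for $(p,b)$. Cauchy–Schwarz and convexity give

$$\Phi_p(U)\le N^2b,\qquad|u|\le\max\{1,\Phi_p(u)/b\}\,U\quad(u\in\mathcal P).\tag{6}$$

The envelope also satisfies

$$\sup\frac{u^2}{(p+U)^2}\le\frac{C}{b}\int\frac{u^2}{p+U}\quad(u\in\mathcal P),\tag{7}$$

with $C$ depending only on $N$. To see this, rescale $u$ so that $\Phi_p(u)=b$. The left side is then at most one. Let $J$ be the integral on the right. By (6), $\int_{\{U>p\}}(p+U)\le4\Phi_p(U)\le4N^2b$. Splitting $\Phi_p(u)$ according to whether $U\le p$, we obtain

$$b\le2J+\int_{\{U>p\}}|u|\le2J+2N\sqrt{Jb}.$$

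Thus $J\ge cb$, which is (7).

Now work on the unit cube, and put $\mathcal P_1=\{p\in\mathcal P:p\ge1\}$. Let $(p_j)$ be a maximal subset of $\mathcal P_1$ with pairwise $H$-distances at least one. At most $Ct^{2N}$ of its points lie within distance $t\ge1$ of any $p\in\mathcal P_1$. Indeed, take the basis and envelope for $(p,4t^2)$. By (5), each such point is $p+\sum c_lu_l$ with $|c_l|\le1$. If the coefficients of $p'$ and $p''$ differ by at most $\delta\le1$, then

$$\big(\sqrt{p'}-\sqrt{p''}\big)^2\le\min\{\delta U,\ \delta^2U^2/p'\}\le\frac{3\delta U^2}{p+U}.$$

Here we use the first entry of the minimum when $U>p/2$, and otherwise the second with $p'\ge p/2$. So $H^2(p',p'')\le12\delta N^2t^2$. Boxes of side $\delta=1/(13N^2t^2)$ in coefficient space therefore contain at most one net point each, which proves the count.

Let $g_j$ be $p_j$ plus its envelope for $b=1$. By (5) and (6),

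$$H(g_j,p_j)\le C,\qquad p\le\max\{1,4H^2(p,p_j)\}\,g_j\quad(p\in\mathcal P_1).\tag{8}$$

Given a finite point configuration, let $\hat\jmath$ maximize the Poisson likelihood over the $g_j$. A maximizer exists, because $\sup g_j\le C\int g_j$ and, by the count, $\int g_j\to\infty$.

Suppose the true intensity $\mu\ge0$ satisfies $\mu+1\le p\le\mu+C$ for some $p\in\mathcal P$. Choose $j_0$ with $H(p,p_{j_0})\le1$ and put $T=H(p,p_{\hat\jmath})$. Under $\mathsf P_{g_{j_0}}$, Markov's inequality for the square root of the likelihood ratio bounds the probability of $\hat\jmath=j$ by $e^{-H^2(g_j,g_{j_0})/2}$. Together with the count and (8), this bounds every moment of $T$ under that law.

By (8), $\mu\le4g_{j_0}$, so $\int(\mu-g_{j_0})^2/g_{j_0}\le9H^2(\mu,g_{j_0})\le C$. The second identity in (4) and Cauchy–Schwarz transfer the moment bounds to $\mathsf P_\mu$. Moreover, (8) gives

$$\sup\mu/g_{\hat\jmath}\le1+4T^2,\qquad H^2(\mu,g_{\hat\jmath})\le C(1+T^2).$$

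We apply this on a grid. Let $h\le\ell\le1$ be powers of two, put $\tau=\ell^s$, and observe a Poisson process on $\mathbb T^q$ with intensity $\ell^{-s-q}\beta$. After rescaling a grid cube of side $\ell$ to the unit cube, the intensity is $\mu=\beta/\tau$. Polynomial approximation supplies the required $p$. Let $g^0$ equal $\tau g_{\hat\jmath}$ on that cube. Then $\mathbb EH^2(g^0,\beta)\le C\tau$.

From now on $Q$ denotes a grid cube of side $h$ in $\mathbb T^q$. On each $Q$, let $g$ be $g^0$ plus its envelope for $b=\tau h^q$. By (5) and (6), $H^2(g,g^0)\le C\tau$. Define

$$Z=\tau^{-1}\int(g-2\beta)_+,\qquad L_Q=1+\sup_Q\beta/g.$$

Using $(g-2\beta)_+\le2(\sqrt g-\sqrt\beta)^2$ and (7), we conclude that

$$g\ge\tau,\qquad\mathbb EZ\le C,\qquad\mathbb EL_Q^4\le C,\qquad\sup_Q\frac{u^2}{g^2}\le\frac{C}{\tau h^q}\int_Q\frac{u^2}{g}\quad(u\in\mathcal P).\tag{9}$$

The construction involves countably many choices, and it defines $g$ for every sample whether or not $\beta$ is smooth.

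## 4 The weighted quadratic test

We may assume that we observe two independent Poisson processes with intensity $nf$. They can be generated from $3n$ observations except on an event of probability $o(1)$, on which we accept.

Put $q_*=\max(q,1+d/2)$. The two lines of (2) combine into

$$\frac{\gamma(s)}s=\frac1{s+q_*}\cdot\frac{2s+q_*}{2s+1+d/2}.$$

Round $n^{-1/(s+q_*)}$ and $n^{-\gamma(s)/s}$ up to powers of two, and call the results $\ell$ and $h$. Then $h\le\ell$ and $\ell^{-s-q}\le n$. So thinning the $y$-coordinates of the first process supplies the pilot $g$. With $\epsilon=h^s$ and $\sigma=h^{-d/2}/n$ we have

$$\epsilon\asymp r_n(s),\qquad\epsilon\le\tau,\qquad\sigma\asymp h\epsilon^2/\tau.\tag{10}$$

Let $\mathcal E$ consist of the functions on $\mathbb T^k$ that are polynomials of degree at most $\nu$ on each grid cube of side $h$. Let $\mathcal E_0$ be its mean-zero subspace. For each $Q$ choose an orthonormal basis $(u_{Q,l})$ of $\mathcal P\otimes\mathcal E_0$ in $L^2(Q\times\mathbb T^k,dx/g)$, extended by zero. Let $g_Q$ be the average of $g$ over $Q$, and put

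$$w_Q=(\tau/g_Q)^\theta\le1,\qquad\theta=\frac1{\nu(\nu+1)}.$$

These damping factors are included for use in Section 7. With $X_i=(Y_i,Z_i)$ the points of the second process, define

$$G(x,x')=\sum_Qw_Q\sum_l\frac{u_{Q,l}(x)u_{Q,l}(x')}{g(y)g(y')},\qquad\widehat S=\frac1{n^2}\sum_{i\ne i'}G(X_i,X_{i'}),$$

$$\widehat V=\frac2{\sigma^2n^4}\sum_{i\ne i'}\iint G\big((Y_i,z),(Y_{i'},z')\big)^2\,dz\,dz'.$$

Reject when $\widehat S>\eta^{-1/2}\sigma(1+\widehat V)$. Under any null density, given the pilot and the $Y_i$, the $Z_i$ are independent and uniform. The conditional mean of $\widehat S$ is then zero and its conditional variance is $\sigma^2\widehat V$. Chebyshev's inequality bounds the type I error by $\eta$.

To study power, condition on $g$. Let $P$ be the orthogonal projection of $a$, in $L^2(dx/g)$, onto the sum over $Q$ of the spaces $\mathcal P\otimes\mathcal E$. It is computed separately on each cell $\Omega=Q\times Q'$ of side $h$. Since $g$ depends only on $y$, $P$ is also the projection of $f$ onto the span of the $u_{Q,l}$. For $F\ge0$ put $\Gamma(F)^2=\iint G(x,x')^2F(x)F(x')$. Then

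$$\mathbb E(\widehat S\mid g)=S:=\sum_Qw_Q\int_{Q\times\mathbb T^k}\frac{P^2}g,\qquad\operatorname{Var}(\widehat S\mid g)\le\frac{4S\,\Gamma(f)}n+\frac{2\Gamma(f)^2}{n^2}.\tag{11}$$

Indeed, regard $G$ as a positive semidefinite operator on $L^2(f)$. The variance equals $4n^{-1}\|G1\|^2+2n^{-2}\Gamma(f)^2$, and $\|G1\|^2\le\|G\|_{\rm op}\langle G1,1\rangle\le\Gamma(f)S$.

The contribution of $Q$ to $\Gamma(F)^2$ is $w_Q^2$ times the squared Hilbert–Schmidt norm of multiplication by $F/g$, compressed to $\mathcal P\otimes\mathcal E_0$. Compressing to $\mathcal P\otimes\mathcal E$ instead can only increase this norm. It gives one block of bounded size for each cell. Therefore

$$\Gamma(F)^2\le C\sum_\Omega w_Q^2\sup_\Omega(F/g)^2,\tag{12}$$

$$\mathbb E(\widehat V\mid g)=2h^d\Gamma(\beta)^2\le Ch^q\sum_Qw_Q^2\sup_Q(\beta/g)^2.\tag{13}$$

In particular, $\mathbb E\widehat V\le C$ by (9).

We next bound the projection error. On $Q$, let $\kappa(y)$ be the sum of squares of an orthonormal basis of $\mathcal P$ in $L^2(Q,dy/g)$. Then $\int_Q\kappa/g=N$, and $\kappa\le Cg^2/(\tau h^q)$ by (9). Every $u\in\mathcal P\otimes\mathcal E$ satisfies

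$$u(y,z)^2\le Ch^{-k}\kappa(y)\int_\Omega u^2/g\qquad\text{on }\Omega.$$

Apply this to $P-P_0$, where $P_0$ is a polynomial within $C\epsilon$ of $a$ on $\Omega$. Projection is a contraction, so $\int_\Omega(P-P_0)^2/g\le C\epsilon^2h^d/\tau$. Hence $|a-P|\le R(y)$ with $R^2=C\epsilon^2(1+h^q\kappa/\tau)$. Applying the same pointwise inequality to $P$ itself, we arrive at

$$\int\frac{R^2}g\le\frac{C\epsilon^2}\tau,\qquad R\le Cg,\qquad\sup_\Omega\frac{P^2}{g^2}\le\frac C{\tau h^d}\int_\Omega\frac{P^2}g.\tag{14}$$

We now show that the mean of the statistic controls the physical loss:

$$D_e(f)\le C\epsilon\,(1+Z+S/\sigma).\tag{15}$$

Use (3) with $E=E_1\cup E_2$, where

$$E_1=\{g>4(\tau/\epsilon)\beta\},\qquad E_2=\bigcup_Q\{y\in Q:\beta<\epsilon w_Q^{-s}\}.$$

Outside $E$ we have $\beta^{-1}\le4\tau/(\epsilon g)$ and $\beta^{-1/s}\le w_Q/h$. By (14) and (10), the second term of (3) is at most

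$$C(\tau/\epsilon)(\epsilon^2/\tau+S/h)\le C\epsilon(1+S/\sigma).$$

On $E_1$ we have $\beta\le(\epsilon/2\tau)(g-2\beta)_+$, so $\int_{E_1}\beta\le\epsilon Z/2$.

For $E_2$ we use the Remez inequality of Brudnyi and Ganzburg [9]. For a nonzero $p\in\mathcal P$ it gives

$$|\{y\in Q:|p|\le t\}|\le4q\,|Q|\,\big(t/\sup\nolimits_Q|p|\big)^{1/\nu}.$$

Choose $p\in\mathcal P$ with $\beta+\tau\le p\le\beta+C\tau$ on $Q$. Write $A_Q=w_Q^{-s}\ge1$. Our choice of $\theta$ gives $A_Q^{\nu+1}\le g_Q/\tau$. Since $p\le C\tau A_Q$ on $E_2\cap Q$,

$$\int_{E_2\cap Q}\beta\le C\epsilon A_Q|Q|\Big(\frac{\tau A_Q}{\sup_Qp}\Big)^{1/\nu}\le C\epsilon|Q|\Big(\frac{g_Q}{\sup_Qp}\Big)^{1/\nu}\le C\epsilon\Big(2|Q|+\tau^{-1}\int_Q(g-2\beta)_+\Big).$$

Summing over $Q$ proves (15).

Finally, put $\bar L=h^q\sum_QL_Q^2$, so that $\mathbb E\bar L\le C$. Insert $f\le\beta+|P|+R$ into (12). By (14) and $\sigma\le C\tau$,

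$$\Gamma(f)^2/n^2\le C\sigma^2(\bar L+S/\tau)\le C(\sigma^2\bar L+\sigma S).\tag{16}$$

Choose $A_1$ so that the events $Z+\bar L>A_1$ and $\widehat V>A_1$ have total probability at most $\eta/2$. Let $D_e(f)\ge Ar_n(s)$. When $Z+\bar L\le A_1$, (15) makes $S/\sigma$ as large as we wish by increasing $A$. Then (11), (16) and Chebyshev's inequality give $\widehat S\ge S/2>\eta^{-1/2}\sigma(1+A_1)$ with conditional probability at least $1-\eta/4$. This proves the upper bound of Theorem 1 for $q\ge1$.

## 5 Lower bounds from hidden insulating walls

We fill the zero set of $f_*$ with weakly conducting channels that are insulated from one another. Under the alternative a thin wall cuts each channel. The wall must be complete for every realization, while the perturbation that creates it must have mean zero. A Riesz product provides both properties.

Let $h$ be a small power of two. Choose a smooth $\psi$ on $\mathbb R^k$, supported in $|z|<k+4$, with $|\psi|\le1$ and

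$$\psi=1\ \text{ on }\ k\le|z|\le k+1,\qquad\psi=-1\ \text{ on }\ k+2\le|z|\le k+3.$$

For $\vartheta\in\mathbb T$, let $\mathsf z$ run over the $h^{-(k-1)}$ points of the grid of mesh $h$ in the hyperplane $z_1=\vartheta$. With independent fair signs $\xi_{\mathsf z}$ put

$$1+W_0(z)=\prod_{\mathsf z}\Big(1+\xi_{\mathsf z}\,\psi\big((z-\mathsf z)/h\big)\Big).$$

Whatever its sign, each factor vanishes on a shell surrounding the ball of radius $kh$ about $\mathsf z$. These balls cover the layer $|z_1-\vartheta|\le h/2$. The supports have bounded overlap, so the derivatives of $W_0$ of order $j\ge0$ are $O(h^{-j})$, and $|\int W_0|\le Ch$.

Take a smooth probability density $\varphi$ supported in $(1,2)$, and set

$$W(z)=W_0(z)-\frac1{Kh}\,\varphi\Big(\frac{z_1-\vartheta}{Kh}\Big)\int W_0.$$

For a large fixed $K\ge k+4$, the correction is at most one in absolute value and its support is disjoint from that of $W_0$. Thus $1+W\ge0$, $\int W=0$, and $\mathbb EW(z)=0$ for each fixed $\vartheta$. The derivative bounds persist, and $W$ is supported in a layer of width $3Kh$. Now choose $\vartheta$ uniformly among $\lfloor1/(3Kh)\rfloor$ positions whose layers are disjoint.

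Let $W'$ be an independent copy. Then $\int WW'=0$ unless the two positions agree, which has probability $O(h)$. Given $W'$ and $\vartheta$, the integral is centered, and flipping one sign changes it by at most $Ch^k$. For a centered function of independent variables with bounded differences $c_i$, McDiarmid's bound [10] on the moment generating function is $\exp(t^2\sum c_i^2/8)$. Consequently

$$\mathbb E\exp\Big(t\int WW'\Big)\le1+Ch\big(e^{Ct^2h^{k+1}}-1\big)\le\exp(Ct^2h^{k+2})\qquad\text{if }t^2h^{k+1}\le1.\tag{17}$$

Each wall carries a potential. Let $\chi_{\mathsf z}$ be a smooth function with gradient $O(1/h)$, equal to zero on the ball enclosed by the vanishing shell about $\mathsf z$ and to one beyond that shell. With $\{\cdot\}$ the fractional part, put

$$\phi_W(z)=\{z_1-\vartheta\}\prod_{\mathsf z}\chi_{\mathsf z}(z).$$

The product vanishes near the jump, so $\phi_W$ is smooth and periodic. On $\{1+W>0\}$ its gradient is either $0$ or $\nabla z_1$. Outside the layer it is $\nabla z_1$.

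We now define the priors. Take $h$ within a factor two of $\alpha n^{-\gamma(s)/s}$, where $\alpha>0$ is a small constant. If $q\le1+d/2$, put $\ell=4h$. Otherwise let $\ell$ be as in Section 4, so that $h\le\ell/4$ for small $\alpha$. In both cases put $\tau=\ell^s$. By (2), the quantity

$$\Delta=n^2h^{4s+d+2}/\tau^2$$

can be made arbitrarily small, uniformly in $n$, by the choice of $\alpha$.

The density $f_*$ vanishes on $O\times\mathbb T^k$ for some fixed dyadic cube $O$. Divide $O$ into cubes $I$ of side $\ell$. Let $\zeta$ be smooth, with values in $[0,1]$, compactly supported in $(0,1)^q$, and equal to one on $[1/4,3/4]^q$. Write $\zeta_I$ and $\zeta_Q$ for its rescalings. Summing over the cubes $Q$ of side $h$ in the middle half of $I$, define

$$u_I=\rho h^s\sum_Q\zeta_Q,\qquad v_I=\begin{cases}u_I,&q\le1+d/2,\\u_I+\rho\tau\zeta_I,&q>1+d/2,\end{cases}$$

where $\rho>0$ is a small constant.

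Declare each $I$ heavy or light by an independent fair coin. Under the null prior, $F$ equals $v_I$ above heavy cubes, $u_I$ above light cubes, and $f_*$ elsewhere. Under the alternative prior, replace $u_I(y)$ above each $Q$ of a light cube by $u_I(y)(1+W_Q(z))$, with independent copies $W_Q$ of $W$. In either case let $f=F/\int F$.

The scaled disjoint supports give $\|F-f_*\|_{C^s}\le C\rho$. For small $\rho$ we have $1\le\int F\le2$ and $f\in\mathcal F_s(0)$. Under the null prior, $f$ depends only on $y$.

To bound the loss under the alternative, choose smooth cutoffs $\chi_Q(y)$ supported in $Q$, with gradient $O(1/h)$ and equal to one on the support of $\zeta_Q$. Test (1) with

$$\phi=\frac{\omega_1}{|\nabla z_1|^2}\sum_Q\chi_Q(y)\,\phi_{W_Q}(z),$$

where the sum is over the channels in light cubes. On $\{F>0\}$ the quantity $2\partial_e\phi-|\nabla\phi|^2$ is either zero or $\omega_1^2/|\nabla z_1|^2>0$. It takes the second value throughout each light channel outside its layer. With probability tending to one, at least a quarter of the cubes are light, and then $D_e(f)\ge c\rho h^s$.

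It remains to compare the two mixtures. First observe a Poisson process with intensity $2nF$, and write $\mathsf P_F$ for its law in the rest of this section. Both mixtures factor over the cubes $I$. Above one cube, with $u=u_I$ and $v=v_I$, they are

$$\mathsf N_I=\tfrac12\mathsf P_v+\tfrac12\mathsf P_u,\qquad\mathsf A_I=\tfrac12\mathsf P_v+\tfrac12\mathbb E\,\mathsf P_{u(1+W)}.$$

Bound $\mathsf N_I$ below by $\mathsf P_v/2$, expand the square, and apply (4). The terms linear in $W_Q$ vanish because $\int W_Q=0$. We obtain

$$\chi^2(\mathsf A_I,\mathsf N_I)\le\frac12\exp\Big(2n\int_I\frac{(u-v)^2}v\Big)\Big(\prod_Q\mathbb E\,e^{t_Q\int WW'}-1\Big),\qquad t_Q=2n\int_Q\frac{u^2}v.\tag{18}$$

The first exponent is zero if $q\le1+d/2$. Otherwise it is at most $Cn\tau\ell^q\le C$. In both cases $t_Q\le Cnh^{2s+q}/\tau$, so

$$t_Q^2h^{k+1}\le C\Delta h^{q-1}\le1$$

for small $\alpha$, since $q\ge1$. There are at most $(\ell/h)^q$ channels in $I$. Hence (17) bounds the product in (18) by $\exp(C\Delta\ell^q)$. Multiplying over the cubes $I$ shows that the full mixtures satisfy $1+\chi^2\le e^{C\Delta}$.

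The process has at least $n$ points with probability $1-o(1)$. Given their number, the points in random order are independent with density $f$. The mixtures of the $n$-sample laws are therefore within total variation $C\sqrt\Delta+o(1)$. Choosing $\alpha$ so that this is eventually below $(1-2\eta)/2$ proves $\delta_n(0)\ge c\,r_n(s)$.

For a positive lower bound, replace $f$ by $(1-m)f+m\in\mathcal F_s(m)$. This preserves the null. It amounts to randomizing the data, so it cannot increase total variation. Since $|\nabla\phi|\le C/h$, the same potential gives loss at least $c(1-m)h^s-Cmh^{-2}$. This is of order $h^s$ when $m\le c'h^{s+2}$. Theorem 1 is proved for $q\ge1$.

## 6 Fixed lower bounds and nonresonant directions

For the lower bound in Theorem 2 we place the derivative bumps of [1, §3] where the null density is smallest. The null density $f_0=(1-2m)f_*+2m$ equals $2m$ on a fixed open set. In that set take $\asymp h^{-d}$ disjoint copies of a fixed nonzero smooth bump $\zeta_0$, and put

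$$\Psi=\rho h^{s+1}\sum_j\xi_j\,\zeta_0\big((x-x_j)/h\big),\qquad f=f_0+\partial_e\Psi,$$

with independent fair signs $\xi_j$. For a small $\rho$ independent of $m$, and all sufficiently small $h$, we have $f\in\mathcal F_s(m)$ and $f\le3m$ on the support of $\Psi$. Testing (1) with $\phi=t\Psi/m$ for a small fixed $t$ gives

$$D_e(f)\ge m^{-1}\big(2t\|\partial_e\Psi\|_2^2-3t^2\|\nabla\Psi\|_2^2\big)\ge ch^{2s}/m.$$

Write $a_j$ for the bumps making up $\partial_e\Psi$. Integrating two likelihood ratios and averaging over signs gives

$$1+\chi^2\le\prod_j\cosh\big(n\|a_j\|_2^2/(2m)\big)\le\exp(Cn^2h^{4s+d}/m^2).$$

Taking $h$ to be a small multiple of $(m/n)^{2/(4s+d)}$ proves the lower bound.

For the upper bound, use the test of Section 4 with $w_Q=1$ and dyadic $h\asymp(m/n)^{2/(4s+d)}$. Then

$$\sigma\asymp h^{2s}/m\asymp m^{-d/(4s+d)}n^{-4s/(4s+d)}.$$

Let $g$ be a histogram estimate of $\beta$ on a sufficiently fine fixed grid, truncated below at $m/2$. With probability tending to one uniformly over $\mathcal F_s(m)$, we have $\beta/2\le g\le2\beta$. The level bound and (11)–(13) hold for any such weight. Thus $\mathbb E(\widehat V\mid g)\le C$, and Pythagoras gives $S\ge\int a^2/g-C\sigma$.

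If $\sup|a|\le m/2$, the first case in Section 2 gives $D_e(f)\le C\int a^2/\beta\le C(S+\sigma)$. Also $f\le3g$, so $\Gamma(f)\le Cn\sigma$ by (12). These constants do not depend on $m$, and (11) gives the required power when $D_e(f)\ge A\sigma$. If $\sup|a|>m/2$, equicontinuity bounds $S$ below by a positive constant depending on $m$, for large $n$. Since $\Gamma(f)/n\le C\sigma/m\to0$, the power tends to one. This proves Theorem 2.

Now let $q=0$. The bump construction with $f_0=1$ and $m=1/2$ gives the lower bound in Theorem 1. For the upper bound consider the form of [1],

$$\mathcal Q_e(f)=\sum_{\xi\ne0}\frac{(e\cdot\xi)^2}{|\xi|^2}|\widehat f(\xi)|^2.$$

If $f\ge1/2$, then (1) gives $D_e(f)\le2\mathcal Q_e(f)$. The remaining members of $\mathcal F_s(0)$ have compact closure in $C(\mathbb T^d)$, and this closure excludes the constant $1$. Because $q=0$, no other density is a zero of the continuous form $\mathcal Q_e$. So $\mathcal Q_e\ge c$ there, while $D_e\le|e|^2$. Hence $D_e\le C\mathcal Q_e$ on all of $\mathcal F_s(0)$.

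The Fourier U-statistic of [1, §4] with cutoff $J$ estimates $\mathcal Q_e$ with bias $O(J^{-2s})$ and variance $O(\mathcal Q_e/n+J^d/n^2)$. These bounds use only $M$ and $B$. Chebyshev's inequality with $J\asymp n^{2/(4s+d)}$ completes the proof of Theorem 1.

## 7 Adaptation without an iterated logarithm

Adaptive testing usually costs an iterated logarithm [11]. For fixed $m>0$, Theorem 3 of [1] shows that $n$ must be replaced by $n/\sqrt{\log\log n}$. By inclusion of classes, that cost remains necessary for $m=0$ and $q=0$. For resonant directions it disappears.

**Theorem 3.** *Let $q\ge1$ and $0<s_-<s_+<\infty$. There are a constant $A$ and tests depending only on $e,\eta,s_-,s_+,n$ with the following properties for all sufficiently large $n$. The type I error is at most $\eta$ at every density with $\partial_ef=0$. The type II error is at most $\eta$ whenever $s\in[s_-,s_+]$, $f\in\mathcal F_s(0)$ and $D_e(f)\ge Ar_n(s)$.*

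By Theorem 1, this is the known-smoothness order at each $s$ for which the vanishing condition holds. The reason is that different values of $s$ are critical at different conductivity levels. These levels share one unit of volume, so the null variances are summable.

Take $\nu=\lceil s_+\rceil$. The constants of Sections 2–4 are then uniform in $s\in[s_-,s_+]$. For each $s_j=s_-+j/\log n\le s_+$, form $h_j,\tau_j,\sigma_j,\widehat S_j,\widehat V_j$ as in Section 4, using the same two processes. Reject if for some $j$

$$\widehat S_j>\eta^{-1/2}\sigma_j\Big(1+\sum_{i\le j}\widehat V_i\Big).$$

Under a null, condition on all pilots and all $Y_i$. Chebyshev's inequality and a telescoping bound show that the rejection probability is at most

$$\eta\sum_j\frac{\widehat V_j}{\big(1+\sum_{i\le j}\widehat V_i\big)^2}\le\eta.$$

Now let $f\in\mathcal F_s(0)$, and take the largest $j$ with $s_j\le s$. Since $\gamma$ is Lipschitz, $r_n(s_j)\asymp r_n(s)$. The power argument of Section 4 applies at index $j$ once we show that

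$$\mathbb E\sum_{i\le j}\widehat V_i\le C.\tag{19}$$

The polynomial approximation property holds with every exponent $s_i\le s$. So (9) and (13) hold for every $i\le j$. Fix such an index, suppress it, and put $\varrho_Q=\tau^{-1}\sup_Q\beta$. From $g\ge\tau$ we get $w_Q\sup_Q(\beta/g)\le\varrho_Q$. Polynomial approximation and equivalence of norms also give

$$\sup_Q\beta\le C\Big(h^s+|Q|^{-1}\int_Q\beta\Big)\le CL_Q\,g_Q.$$

Hence $w_Q\sup_Q(\beta/g)\le CL_Q^2\varrho_Q^{-\theta}$. Write $\varrho_i(y)$ for the value of $\varrho_Q$ at index $i$ on the cube containing $y$. By (9) and (13),

$$\mathbb E\widehat V_i\le C\int\min\{\varrho_i(y),\,1/\varrho_i(y)\}^{2\theta}\,dy.$$

The function $\gamma(s)/s$ is decreasing, so the dyadic cube containing $y$ can only grow with $i$. Meanwhile $\tau_i\asymp n^{-s_i/(s_i+q_*)}$ decreases geometrically. Thus $\varrho_{i'}(y)\ge c\,e^{c(i'-i)}\varrho_i(y)$ for $i'\ge i$. For each $y$, the terms with $\varrho_i\le1$ and the terms with $\varrho_i>1$ are each dominated by a geometric series with bounded sum. This proves (19) and Theorem 3.

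## 8 Positive semidefinite contrasts

All three theorems extend to the loss $D_\Sigma(f)=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma K_f)$ for a nonzero positive semidefinite matrix $\Sigma$. The rank $q$ is now that of $\mathbb Z^d\cap\ker\Sigma$, and $D_\Sigma(f)=0$ replaces $\partial_ef=0$ throughout.

Write $\Sigma=\sum_l\lambda_lv_lv_l^\top$ with $\lambda_l>0$, so that $D_\Sigma=\sum_l\lambda_lD_{v_l}$. In coordinates adapted to this lattice, each $\partial_{v_l}$ is a combination of the $\partial_{z_i}$, and the null again consists of the functions of $y$. Thus (3) and the tests built on it are unchanged. Some $v_l$ has $\partial_{v_l}z_1\ne0$, and the lower bounds use that direction. When $q=0$, the form $\sum_l\lambda_l\mathcal Q_{v_l}$ replaces $\mathcal Q_e$. In particular, a positive definite contrast keeps the rate $n^{-4s/(4s+d)}$ with no ellipticity assumption.

## References

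[1] S. Schubr, *Estimating and testing effective conductivity from spatial samples*, Luminary Oddities, November 23, 2026.

[2] Z. Huang, *On the attainability of the singular Wiener bound*, arXiv:2508.08208.

[3] S. Balakrishnan and L. Wasserman, *Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates*, Ann. Statist. 47 (2019), 1893–1927.

[4] J. Chhor and A. Carpentier, *Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates*, arXiv:2109.04346.

[5] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White, *Testing closeness of discrete distributions*, J. ACM 60 (2013), Article 4.

[6] I. Diakonikolas and D. M. Kane, *A new approach for testing properties of discrete distributions*, Proc. FOCS 2016. arXiv:1601.05557.

[7] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist. 1 (1973), 38–53.

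[8] L. Birgé, *Model selection for Poisson processes*, IMS Lecture Notes Monogr. Ser. 55 (2007), 32–64.

[9] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv. 7 (1973), 345–356.

[10] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148–188.

[11] V. G. Spokoiny, *Adaptive hypothesis testing using wavelets*, Ann. Statist. 24 (1996), 2477–2498.
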